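# Adversarial Outlier Removal for Sobolev Regression on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to fit a Sobolev function to $n$ scattered samples in $\mathbb R^d$ when an adversary has replaced $q$ of the responses by arbitrary values. Which samples should be discarded? Fefferman gave an efficient answer for the space $C^m$. His method does not apply to Sobolev spaces, whose energy is not determined by the worst small group of samples.

We prove two results for the energy $\int|\nabla^m f|^p$ with $1<p<\infty$ and $mp>d$, a range that includes thin-plate smoothing splines. (i) A polynomial-time algorithm discards $O(q)$ samples and fits the rest at a cost within a constant factor of the best cost attainable by discarding any $q$ samples. The constants depend only on $m,d,p$. (ii) For $m,d\ge2$, the budget has to be exceeded: with at most $q$ deletions, even an approximation factor $n^c$ is NP-hard to achieve.

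## 1 Introduction

Data collected from many sources can contain entries that are wrong by design. Nonparametric regression is especially exposed to them, because a flexible model can bend to follow a false response.

Moradi, Akbarinodehi and Maddah-Ali [1] showed that the cubic smoothing spline nevertheless survives $o(n)$ corruptions. They write the spline as a linear smoother and bound its weights in absolute value. The damage is then controlled by the number of corrupted samples, whatever their signs and positions. Their lower bound hides a smooth bump under the corrupted samples. Their guarantee concerns an interval, a quasi-uniform design and bounded corruptions.

We use their bump argument in Corollary 3, but study a different, algorithmic problem. Given arbitrary data, we must decide which samples to discard so that the rest admit a smooth fit. Fefferman [2] asks this question for both $C^m$ and Sobolev spaces, and he solved the $C^m$ case up to constant factors [3]. There, the norm of the best interpolant is comparable to that of the worst subset of bounded size, so one can repeatedly delete a worst subset. Sobolev energy instead adds up over locations and scales. Fefferman, Israel and Luli [4] compute near-optimal Sobolev interpolants for $p>d$, but they keep every sample. To our knowledge, no polynomial-time constant-factor algorithm for discarding outliers was known for any $m,d\ge2$ and finite $p$.

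We make two contributions.

- **A Polynomial-Time Algorithm (Theorem 1).** We obtain Fefferman's guarantee for all $1<p<\infty$ with $mp>d$, for both interpolation and penalized regression. Neither the design nor the size of the corruptions is restricted. We use a multiscale kernel with an absolute bound that holds on every design.

- **A Computational Lower Bound (Theorem 2).** For $m,d\ge2$, no efficient algorithm achieves a constant factor with only $q$ deletions, unless $\mathrm P=\mathrm{NP}$. The proof hides many overlapping bumps in the data.

Section 2 defines the problem, Section 3 states the results, and Section 4 discusses earlier work. Full proofs are in the appendices.

**Notation.** We fix integers $m,d\ge1$ and a rational $p\in(1,\infty)$ with $mp>d$. We write $a\lesssim b$ if $a\le Cb$ with $C=C(m,d,p)$, and $[n]=\{1,\dots,n\}$. The space $\mathcal P_r$ consists of the polynomials on $\mathbb R^d$ of degree at most $r$. We set
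$$D=\dim\mathcal P_m,\qquad k=(D+1)^{2^D}.$$
A dyadic cube $Q$ of level $j$ has side $\delta_Q=2^{-j}$ and center $o_Q$. Its closed concentric dilate by a factor $a$ is $aQ$. For a polynomial $P$, let $|P|_Q=\sum_\alpha\delta_Q^{|\alpha|}|\partial^\alpha P(o_Q)|$.

## 2 Problem Formulation

The input consists of $n\ge2$ distinct points $x_i\in\mathbb R^d$, responses $\widetilde y_i\in\mathbb R$, weights $w_i\in(0,\infty]$, and an integer $q\ge0$. Finite entries are rational, and running time is measured in the length of the input. For a set $\mathcal A\subseteq[n]$ of discarded samples, define
$$\mathcal L_{\mathcal A}(f)=\sum_{i\notin\mathcal A}w_i|f(x_i)-\widetilde y_i|^p+\int_{\mathbb R^d}|\nabla^mf|^p,\qquad \mathcal E(\mathcal A)=\inf_f\mathcal L_{\mathcal A}(f).$$
The infimum is over continuous $f$ with $\nabla^mf\in L^p$, and $\infty\cdot0=0$. Thus $w_i=\infty$ enforces interpolation, while $p=2$ and $w_i=1/(n\lambda)$ give the smoothing spline with parameter $\lambda$ [5]. The benchmark is
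$$\mathrm{OPT}(q)=\min_{|\mathcal A|\le q}\mathcal E(\mathcal A).$$
Our goal is to compete with $\mathrm{OPT}(q)$ without enumerating the $\binom nq$ choices of $\mathcal A$. After translating and rescaling the points and adjusting the weights, we may assume that $x_i\in[0,1]^d$.

## 3 Main Results

We first describe the algorithm. Let $J$ be the least positive integer with $3\cdot2^{-J}<\min_{i\ne j}|x_i-x_j|_\infty$. A dyadic cube $Q$ of level $0,\dots,J$ is *active* if $3Q$ contains a design point. There are $O(nJ)$ active cubes. An active cube $R$ is a *parent* of $Q$ if $\delta_R=2\delta_Q$ and $3R\cap3Q$ contains a design point. A cube may have several parents. The cubes of level $0$ have a formal parent $\varnothing$.

Let $u=(u_Q)$ be nonnegative numbers indexed by the active cubes. A *$u$-field* consists of $P_\varnothing\in\mathcal P_{m-1}$ and polynomials $P_Q\in\mathcal P_m$ such that
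$$|P_Q-P_R|_Q\le u_Q\quad\text{whenever $R$ is a parent of $Q$.}$$
The field *fits $y$ on $S\subseteq[n]$ within $e$* if $|P_Q(x_i)-y_i|\le e_i$ for all $i\in S$ and all cubes $Q$ of level $J$ with $x_i\in3Q$. The cost of $u$ is
$$\mathcal N(u)=\Big\|\Big(\sum_Q\delta_Q^{-2m}u_Q^2\,\mathbf 1_Q\Big)^{1/2}\Big\|_{L^p}.$$

Consider the following program. Its variables are $u,e,z\ge0$, together with a number $\theta_S$ and a field $P^S$ for each $S\subseteq[n]$ with $|S|\le k$. We fix $e_i=0$ when $w_i=\infty$.
$$
\begin{aligned}
\text{minimize}\quad&\mathcal N(u)^p+\sum_iw_ie_i^p\\
\text{subject to}\quad&\sum_iz_i\le q,\qquad \theta_S\ge1-\sum_{i\in S}z_i,\\
&P^S\text{ is a $u$-field that fits }\theta_S\widetilde y\text{ on $S$ within $e$.}
\end{aligned}\tag{1}
$$
The objective is convex and the constraints are polyhedral. The algorithm solves (1) within a factor $2$ and discards
$$\widehat{\mathcal A}=\{i:z_i>1/(2k)\}.$$

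**Theorem 1 (Upper Bound).** *The algorithm runs in deterministic polynomial time. On every input,*
$$|\widehat{\mathcal A}|\le2kq\qquad\text{and}\qquad\mathcal E(\widehat{\mathcal A})\lesssim\mathrm{OPT}(q).$$
*A function $\hat f$ with $\mathcal L_{\widehat{\mathcal A}}(\hat f)\lesssim\mathrm{OPT}(q)$ can also be constructed, and evaluated at rational points, in polynomial time.*

Appendix A contains the proof, which has three parts. First, every Sobolev function gives a field whose cost is controlled by its energy. This field serves all clean sets $S$. A corrupted sample, however large, switches off the sets containing it at the price $z_i=1$. Hence the value of (1) is $\lesssim\mathrm{OPT}(q)$.

Second, after rounding, every $k$ retained samples are fitted by some $2u$-field. We deduce that polynomials can be chosen along all chains of cubes so that they fit all retained samples.

Third, we average these polynomials with a linear smoother. Polynomials on different chains may disagree badly. As in [1], we bound the smoother's weights in absolute value, so no cancellation between chains is needed.

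For $p=2$, one may also take $\hat f$ to be the ordinary smoothing spline of the retained samples. Theorem 1 has the following consequences.

**Corollary 1 (One Ordering for All Budgets).** *In polynomial time, the samples can be ordered so that, for every $q$, discarding the first $\min\{8kq,n\}$ leaves cost $\lesssim\mathrm{OPT}(q)$.*

*Proof.* List the outputs for the budgets $1,2,4,\dots$, omit repetitions, and append the remaining samples. Given $q\ge1$, take a power of two $q'\in[q,2q)$. Its output appears within the first $2k(1+2+\dots+q')\le8kq$ positions. Both $\mathcal E$ and $\mathrm{OPT}$ are nonincreasing. The case $q=0$ is trivial. ∎

**Corollary 2 (Corrupted Sources).** *Suppose that the samples are partitioned among sources and only whole sources may be discarded. In polynomial time, one can discard at most $2kq$ sources and attain, up to a constant factor, the best cost possible with $q$ discarded sources.*

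*Proof.* In (1), give all samples of a source the same variable $z$, and count this variable once in the budget. The proof of Theorem 1 is otherwise unchanged. ∎

For any seminorm $\|\cdot\|$ on functions, let $\omega(q)$ be the size of the largest bump that $q$ samples can hide:
$$\omega(q)=\sup\Big\{\|g\|:\ \int|\nabla^mg|^p+\sum_{i\notin\mathcal A}w_i|g(x_i)|^p\le1\text{ for some }|\mathcal A|\le q\Big\}.$$

**Corollary 3 (Recovery on Any Design).** *Let $M>0$. If the regression function satisfies $\mathcal L_{\mathcal A}(f)\le M^p$ for some $|\mathcal A|\le q$, then $\|\hat f-f\|\lesssim M\,\omega((2k+1)q)$. Under the same assumption, every estimator has worst-case error at least $M\omega(q)$.*

*Proof.* For the upper bound, apply the definition of $\omega$ to a multiple of $\hat f-f$ and the set $\mathcal A\cup\widehat{\mathcal A}$. For the lower bound, the responses $\widetilde y=0$ are compatible with both $Mg$ and $-Mg$, for every $g$ in the definition of $\omega(q)$. ∎

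The next theorem shows that some slack in the number of discarded samples is necessary.

**Theorem 2 (Lower Bound).** *Let $m,d\ge2$. There is $c=c(m,d,p)>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a set with*
$$|\widehat{\mathcal A}|\le q\qquad\text{and}\qquad\mathcal E(\widehat{\mathcal A})\le n^c\,\mathrm{OPT}(q).$$
*This holds already for interpolation.*

The proof is in Appendix B. We place one bump at each vertex of a planar graph and record both its presence and its absence in the data. Selecting a bump saves one deletion. Selecting two adjacent bumps forces a crease, which has large energy. A cheap fit within the budget therefore reveals a large independent set.

## 4 Related Work

The closest algorithmic result is Fefferman's theorem on outliers in $C^m$ [3], which builds on his work with Klartag [6]. Corollary 1 is its Sobolev counterpart. The algorithms in [3, 4, 6] count operations on real numbers, whereas our running time also depends on the bit length of the input.

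In statistics, minimizing $\mathcal E(\mathcal A)$ is a penalized form of least trimmed squares [7]. Mateos and Giannakis [8] formulate it for kernel and spline regression and replace it by an $\ell_1$ relaxation. Robust losses have been analyzed for thin-plate splines [9] and for kernel regression under poisoning [10]. The guarantees in [1, 9, 10] concern statistical error under assumptions on the design, and do not approximate the trimmed objective on arbitrary inputs.

Several of our tools have predecessors. Lemma 3 below is a finiteness principle, in the tradition of Brudnyi and Shvartsman. Its ordered sets of monomials come from Fefferman [11]. Descending through a stable family of convex sets follows Fefferman and Shvartsman [12], and our descent step is an error bound of the kind introduced by Hoffman [13]. Shvartsman described second-order planar Sobolev traces through small configurations [14], and represented Sobolev spaces with $p>d$ as unions of weighted Lipschitz-type spaces [15]. The variables $u$ play the role of his weight. The rounding of $z$ is Hochbaum's rounding for covering problems [16]. Appendix B starts from the standard reduction for disk graphs [17].

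## 5 Conclusion

Outliers can be removed from Sobolev data in polynomial time, with constant-factor losses in their number and in the cost of the fit. For $m,d\ge2$, the first loss cannot be eliminated unless $\mathrm P=\mathrm{NP}$. The number $k$, which also governs the exponent of the running time, is far too large for practical use. We leave open whether nearly linear time is possible, and whether $(1+\varepsilon)q$ deletions suffice.

## Appendix A: Proof of Theorem 1

We use two classical facts about $W^{m,p}(\mathbb R^d)$ for $1<p<\infty$.

**Fact 1** (Dorronsoro [18]). Let $\Omega_g(x,t)$ be the supremum of $\inf_{P\in\mathcal P_m}|B|^{-1}\int_B|g-P|$ over the cubes $B\ni x$ of side $t$. Then
$$\Big\|\Big(\int_0^\infty t^{-2m}\,\Omega_g(\cdot,t)^2\,\frac{dt}t\Big)^{1/2}\Big\|_{L^p}\lesssim\|g\|_{W^{m,p}}.$$

**Fact 2** (atomic decomposition of Frazier and Jawerth for $F^m_{p,2}=W^{m,p}$; see [19, Theorem 13.8]). Suppose that $a_Q$ is supported in $2Q$ and $|\partial^\alpha a_Q|\le u_Q\delta_Q^{-|\alpha|}$ for $|\alpha|\le m+1$. Then $\|\sum_Qa_Q\|_{W^{m,p}}\lesssim\mathcal N(u)$. No vanishing moments are required.

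**Lemma 1.** *For every continuous $f$ with $\nabla^mf\in L^p$, there is a $u$-field that fits $(f(x_i))_i$ exactly on $[n]$, with $\mathcal N(u)\lesssim\|\nabla^mf\|_{L^p}$.*

*Proof.* By the Poincaré inequality and a cutoff, $f=P_\varnothing+g$ on $[0,1]^d$, where $P_\varnothing\in\mathcal P_{m-1}$ and $\|g\|_{W^{m,p}(\mathbb R^d)}\lesssim\|\nabla^mf\|_{L^p}$. Let $\Pi_Q$ be the $L^2(3Q)$-projection of $g$ onto $\mathcal P_m$. At level $J$, put $b_Q=g(x_i)-\Pi_Q(x_i)$, where $x_i$ is the unique design point in $3Q$. At the other levels, put $b_Q=0$. Set $P_Q=P_\varnothing+\Pi_Q+b_Q$, and let $u_Q$ be the maximum of $|P_Q-P_R|_Q$ over the parents $R$. This field fits exactly.

There are three contributions to $\mathcal N(u)$.

- The $O(1)$ cubes of level $0$ satisfy $|\Pi_Q|_Q\lesssim\|g\|_{L^p}$.
- If a cube $R$ is a parent of $Q$, then $3R\cup3Q\subseteq15Q$. The projections are $L^1$-bounded and reproduce $\mathcal P_m$. Hence $|\Pi_Q-\Pi_R|_Q\lesssim\Omega_g(x,t)$ for all $x\in Q$ and $t\in[15\delta_Q,30\delta_Q]$, and Fact 1 applies.
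- Since $mp>d$, the Sobolev–Poincaré inequality gives $|b_Q|\lesssim\delta_Q^{m-d/p}\|\nabla^mg\|_{L^p(3Q)}$. Thus $\mathcal N(|b|)^p=\sum_Q\delta_Q^{d-mp}|b_Q|^p\lesssim\|\nabla^mg\|_{L^p}^p$.

The triangle inequality for $\mathcal N$ completes the proof. ∎

A *chain* is a sequence $\gamma=(Q_0,\dots,Q_j)$ of active cubes in which $Q_0$ has level $0$ and each cube is a parent of the next. Deleting its last cube gives $\gamma^-$, which may be $\varnothing$. A *$u$-selection* consists of $P_\varnothing\in\mathcal P_{m-1}$ and polynomials $P_\gamma\in\mathcal P_m$ with $|P_\gamma-P_{\gamma^-}|_Q\le u_Q$ whenever $\gamma$ ends at $Q$. It *fits $y$ on $T$ within $e$* if $|P_\gamma(x_i)-y_i|\le e_i$ whenever $i\in T$ and $\gamma$ ends at a cube $Q$ of level $J$ with $x_i\in3Q$. Unlike a field, a selection may assign different polynomials to chains with the same last cube.

**Lemma 2.** *If a $u$-selection fits $y$ on $T$ within $e$, then there is $f$ with $\|\nabla^mf\|_{L^p}\lesssim\mathcal N(u)$ and $|f(x_i)-y_i|\le e_i$ for $i\in T$.*

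*Proof.* Fix a nonnegative piecewise polynomial $\varphi\in C^{m+1}$ with rational coefficients, supported in $[-1,1]^d$, whose integer translates sum to $1$. Let $\varphi_Q(x)=\varphi((x-o_Q)/\delta_Q)$. Define the weights and the smoother by
$$W_\gamma=\varphi_{Q_0}\varphi_{Q_1}\cdots\varphi_{Q_j},\qquad f=P_\varnothing+\sum_\gamma W_\gamma\,(P_\gamma-P_{\gamma^-}).\tag{2}$$

Suppose that $W_\gamma(x_i)>0$ and $\gamma$ ends before level $J$. Then every cube $Q$ of the next level with $\varphi_Q(x_i)>0$ extends $\gamma$. So the weights of the one-step extensions of $\gamma$ sum to $W_\gamma(x_i)$ at $x_i$, and (2) telescopes there:
$$f(x_i)=\sum_{\gamma\text{ ending at level }J}W_\gamma(x_i)P_\gamma(x_i).$$
This is a convex combination, which proves the error bound.

Summing over all dyadic cubes of level $l$, we have $\sum_Q|\partial^\beta\varphi_Q|\le(C2^l)^{|\beta|}$ for $|\beta|\le m+1$. For $\beta=0$ the bound is exactly $1$, so undifferentiated factors cost nothing. The Leibniz rule and the multinomial theorem give
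$$\sum_{\gamma\text{ ending at level }j}|\partial^\alpha W_\gamma|\le\Big(C\sum_{l\le j}2^l\Big)^{|\alpha|}\lesssim2^{j|\alpha|},\qquad|\alpha|\le m+1.$$
Let $a_Q$ be the sum of the terms of (2) whose chains end at $Q$. It is supported in $2Q$, and the last bound gives $|\partial^\alpha a_Q|\lesssim u_Q\delta_Q^{-|\alpha|}$. Fact 2 yields $\|f-P_\varnothing\|_{W^{m,p}}\lesssim\mathcal N(u)$. ∎

**Lemma 3.** *There is $C_1=C_1(m,d)$ with the following property. Suppose that for every $S\subseteq T$ with $|S|\le k$, some $u$-field fits $y$ on $S$ within $e$. Then some $C_1u$-selection fits $y$ on $T$ within $2e$.*

*Proof.* **Step 1: Tests.** A *test* at an active cube $Q$ is a tuple $t=(\ell_t,\tau_t,S_t,x_t)$. Here $\ell_t$ is an affine function on $\mathcal P_m$, $\tau_t\ge0$ is its tolerance, $S_t\subseteq T$ is its support, and $x_t$ is an anchor point with $|x_t-o_Q|_\infty\le5\delta_Q$. We require that
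$$|\ell_t(P_Q)|\le\tau_t\quad\text{for every $u$-field that fits $y$ on $S_t$ within $e$.}$$

Let $v_t$ be the linear part of $\ell_t$. List the multi-indices of degree at most $m$ as $\alpha_1,\dots,\alpha_D$, in order of nondecreasing degree. The *coordinates* and the *size* of $t$ are
$$t[j]=v_t\Big(\big((\cdot-x_t)/\delta_Q\big)^{\alpha_j}\Big),\qquad|t|=\max_j|t[j]|.$$
Write $|\cdot|_Q^*$ for the norm dual to $|\cdot|_Q$. There is $C_0=C_0(m,d)\ge1$ with $C_0^{-1}|t|\le|v_t|_Q^*\le C_0|t|$. If $|t|>0$, the *pivot* $\pi(t)$ is the least index attaining the maximum.

For $a\ne0$, the multiple $at=(a\ell_t,|a|\tau_t,S_t,x_t)$ is a test. If a cube $R$ is a parent of $Q$, the *lift*
$$t^\uparrow=(\ell_t,\ \tau_t+C_0u_Q|t|,\ S_t,\ x_t)$$
is a test at $R$. Its anchor is admissible because $|o_Q-o_R|_\infty\le4.5\delta_Q$. Since $t^\uparrow[j]=2^{-|\alpha_j|}t[j]$, we have $\pi(t^\uparrow)\le\pi(t)$.

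**Step 2: Reduced tests.** The *rank* of $Z\subseteq[D]$ is $r(Z)=\sum_{j\in Z}2^{D-j}<2^D$. By induction on rank, call a test $t$ *reduced with label $Z$* if:

1. $|S_t|\le(D+1)^{r(Z)}$, and $t[j]=0$ for all $j\in Z$.
2. If $|t|>0$, then each $j\in Z$ with $j<\pi(t)$ has a *helper* $h_j$. This is a reduced test at the same cube, of smaller rank and positive size, with the same anchor and with support contained in $S_t$, such that
$$\pi(h_j)\le j,\qquad h_j[i]=0\ \ (i\in Z,\ i<j),\qquad\frac{\tau_{h_j}}{|h_j|}\le\frac{\tau_t}{|t|}.\tag{3}$$

We regard the label as part of a reduced test, and define its *relaxed tolerance*
$$\hat\tau_t=(2-2^{-D}r(Z))\,\tau_t\in[\tau_t,2\tau_t].$$

Nonzero multiples of a reduced test are reduced with the same label. So are lifts, by induction on rank, using the lifted helpers. Only the last condition in (3) needs checking. Let $j\in Z$ with $j<\pi(t^\uparrow)$. Increasing the tolerances adds $C_0u_Q$ to both ratios. Changing the sizes then preserves their order, because
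$$|h_j^\uparrow|\ge2^{-|\alpha_j|}|h_j|\qquad\text{and}\qquad|t^\uparrow|\le2^{-|\alpha_j|}|t|.$$

**Step 3: Merging tests that nearly cancel.** Put $\eta=2^{-D-2}$ and $\varepsilon=2^{-D}\eta/C_0$. Let $\mathcal F$ be a family of at most $D+1$ reduced tests at $Q$, all of positive size, with
$$\Big|\sum_{t\in\mathcal F}v_t\Big|_Q^*\le\varepsilon\min_{t\in\mathcal F}|t|.\tag{4}$$
We claim that $\mathcal F$ can be replaced by a finite family of reduced tests with the same sum of affine functions, no larger sum of relaxed tolerances, and total size at most $2\eta\max_{t\in\mathcal F}|t|$.

Choose $s\in\mathcal F$ of largest rank, with label $Z$ and helpers $h_j$. Let $i$ be the least pivot among $s$ and those helpers with $\pi(h_j)<j$. The vanishing conditions imply $i\notin Z$. Denote by $h_i$ one of these tests with pivot $i$, and set
$$Z'=\{j\in Z:j<i\}\cup\{i\}.$$
Then $r(Z')>r(Z)$. For every $j\in Z'$, the test $h_j$ has pivot exactly $j$, by the minimality of $i$. It vanishes at the smaller indices of $Z'$ and has rank at most $r(Z)$. Scale these tests to size $1$, so that $\tau_{h_j}\le\tau_s/|s|$.

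With the anchor $x_s$, the coordinates of $\sum_{\mathcal F}\ell_t$ are at most $C_0\varepsilon|s|$ in absolute value. Eliminate the coordinates $j\in Z'$ in increasing order by subtracting multiples $a_j\ell_{h_j}$. Each $|a_j|$ is at most the current size. Each subtraction at most doubles that size and preserves the zeros already made. We obtain a test
$$s'=\Big(\sum_{\mathcal F}\ell_t-\sum_{Z'}a_j\ell_{h_j},\ \ \sum_{\mathcal F}\tau_t+\sum_{Z'}|a_j|\tau_{h_j},\ \ \bigcup_{\mathcal F}S_t,\ \ x_s\Big)$$
with
$$|s'|\le\eta|s|,\qquad\sum_{Z'}|a_j|\le\eta|s|,\qquad\sum_{Z'}|a_j|\tau_{h_j}\le\eta\tau_s.$$
Its support has at most $(D+1)^{r(Z)+1}\le(D+1)^{r(Z')}$ elements. Since $\tau_{s'}\ge\tau_s$ and $|s'|\le|s|$, the $h_j$ satisfy (3) for $s'$ and $Z'$. Thus $s'$ is reduced with label $Z'$.

Replace $\mathcal F$ by $s'$ and the tests $a_jh_j$ with $a_j\ne0$. The sum of the affine functions is unchanged, and the total size is at most $2\eta|s|$. In the sum of relaxed tolerances, the increase in rank saves at least $2^{-D}\tau_s$. The helpers, counted once inside $s'$ and once on their own, add at most $4\eta\tau_s=2^{-D}\tau_s$. This proves the claim.

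**Step 4: Descent.** Suppose that $P\in\mathcal P_m$ satisfies
$$\ell_t(P)-\hat\tau_t\le2C_0u_Q|t|\quad\text{for all reduced tests $t$ at $Q$.}\tag{5}$$
We claim that some $P'\in\mathcal P_m$ with $|P'-P|_Q\le C_1u_Q$ satisfies
$$\ell_t(P')\le\hat\tau_t\quad\text{for all reduced tests $t$ at $Q$.}\tag{6}$$
Put $\rho=\varepsilon/(2C_0D)$ and $C_1=4C_0(D+1)/(\varepsilon\rho^D)$. For a finite family $\mathcal F$ of reduced tests at $Q$, let
$$X(\mathcal F)=\sum_{\mathcal F}\big(\ell_t(P)-\hat\tau_t\big)-C_1u_Q\Big|\sum_{\mathcal F}v_t\Big|_Q^*,\qquad\sigma(\mathcal F)=\sum_{\mathcal F}|t|.$$
It suffices to prove that $X(\mathcal F)\le0$ for every $\mathcal F$. Indeed, reduced tests are closed under positive scaling, so the minimax theorem then gives a point of the ball $|P'-P|_Q\le C_1u_Q$ satisfying any finitely many of the inequalities (6). Compactness of the ball gives a point satisfying all of them.

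Let $\Lambda\ge0$ be the least number with $X\le\Lambda\sigma$ for all families. By (5), $\Lambda\le2C_0u_Q$. Suppose that $\Lambda>0$, and choose a family with $X>\Lambda\sigma/2$. By (5), dropping the tests of size zero does not decrease $X$. Now rescale the remaining tests by nonnegative factors so as to maximize $X$, keeping $\sum v_t$ and $\sigma$ fixed. This is a bounded linear program with $D+1$ equality constraints, so it has a solution with at most $D+1$ nonzero factors.

We may therefore assume that the family is $t_1,\dots,t_l$, with $l\le D+1$ and $|t_1|\ge\dots\ge|t_l|>0$. From $X>0$ and (5),
$$\Big|\sum_{a\le l}v_{t_a}\Big|_Q^*\le2C_0\sigma/C_1.$$
Let $b$ be the first index with $|t_{b+1}|\le\rho|t_b|$, where $|t_{l+1}|=0$. Then $|t_b|\ge\rho^D\sigma/(D+1)$, and
$$\Big|\sum_{a\le b}v_{t_a}\Big|_Q^*\le\frac{2C_0\sigma}{C_1}+C_0D\rho|t_b|\le\varepsilon|t_b|.$$
So $t_1,\dots,t_b$ satisfy (4). Merge them by Step 3 and keep the other tests. This does not decrease $X$, and the total size becomes at most $(2\eta+D\rho)\sigma\le\sigma/2$. The new family contradicts the definition of $\Lambda$. Hence $\Lambda=0$, which proves the claim.

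**Step 5: The selection.** For each reduced test $t$ at a cube $Q$ of level $0$, consider the slab
$$\{P\in\mathcal P_{m-1}:|\ell_t(P)|\le\tau_t+C_0u_Q|t|\}.$$
The supports of any $D+1$ such tests contain at most $k$ samples in total. Some $u$-field fits these samples, and its polynomial $P_\varnothing$ lies in all the corresponding slabs. By Helly's theorem, every finite family of slabs has a common point. Modulo the common kernel of their linear parts, some finite family has compact intersection. Therefore all the slabs have a common point, which we take as $P_\varnothing$. It satisfies (5) at every cube of level $0$.

If a polynomial satisfies (6) at a cube $R$, then applying (6) to lifts shows that it satisfies (5) at every cube with parent $R$. We can thus define $P_\gamma$ from $P_{\gamma^-}$ by Step 4, for all chains in turn. This gives a $C_1u$-selection.

Finally, let $Q$ have level $J$, with $x_i\in3Q$ and $i\in T$. The test $(P\mapsto P(x_i)-y_i,\ e_i,\ \{i\},\ x_i)$ and its negative are reduced with empty label. For every chain $\gamma$ ending at $Q$, (6) gives $|P_\gamma(x_i)-y_i|\le2e_i$. ∎

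We now prove Theorem 1.

**The value of the program.** Let $|\mathcal A|\le q$ and $\mathcal L_{\mathcal A}(f)<\infty$. Take $u$ and the field of Lemma 1. Put $z=\mathbf 1_{\mathcal A}$. Let $e_i=|f(x_i)-\widetilde y_i|$ for $i\notin\mathcal A$, and $e_i=0$ otherwise. If $S\cap\mathcal A=\emptyset$, use this field with $\theta_S=1$. Otherwise, use the zero field with $\theta_S=0$. This point is feasible for (1), and its objective is $\lesssim\mathcal L_{\mathcal A}(f)$. Hence the value of (1) is $\lesssim\mathrm{OPT}(q)$.

**Rounding.** Consider the computed solution. The budget constraint gives $|\widehat{\mathcal A}|\le2kq$. Let $T=[n]\setminus\widehat{\mathcal A}$. If $S\subseteq T$ and $|S|\le k$, then $\theta_S\ge1/2$. Thus $P^S/\theta_S$ is a $2u$-field that fits $\widetilde y$ on $S$ within $2e$. Lemmas 3 and 2 give a function $f$ with $\|\nabla^mf\|_{L^p}\lesssim\mathcal N(u)$ and $|f(x_i)-\widetilde y_i|\le4e_i$ on $T$. Therefore
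$$\mathcal E(\widehat{\mathcal A})\lesssim\mathcal N(u)^p+\sum_iw_ie_i^p\lesssim\mathrm{OPT}(q).$$

**Running time.** The depth $J$ is polynomial in the input length, and $k$ is constant. So the feasible set of (1) is a rational polyhedron of polynomial description. Its projection onto $u$ and the free coordinates of $e$ is closed under increasing coordinates, and linear programming provides a separation oracle for it.

The $p$-th root of the objective is a norm in these coordinates, within a factor $2^{\mathrm{poly}}$ of the $\ell_1$ norm. It can be evaluated to polynomially many bits in polynomial time. Indeed, the integrand of $\mathcal N$ is constant on each active cube after its smaller active cubes are removed.

First minimize the $\ell_1$ norm by linear programming. This either finds a solution of cost zero or confines the optimum to an interval $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. In the second case, the ellipsoid method [20] gives a factor-$2$ solution in polynomial time. A small increase in all coordinates ensures exact feasibility, and another linear program recovers the remaining variables.

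**The fitted function.** In the same way, minimize the objective of (1) subject to a single $u$-field fitting $\widetilde y$ on all of $T$ within $e$. By Lemma 1, the value is $\lesssim\mathcal E(\widehat{\mathcal A})$. Set $P_\gamma=P_Q$ for the chains ending at $Q$, and define $\hat f$ by (2). Lemma 2 gives $\mathcal L_{\widehat{\mathcal A}}(\hat f)\lesssim\mathrm{OPT}(q)$. To evaluate $\hat f$ in polynomial time, compute $\Psi_\varnothing=1$ and $\Psi_Q=\varphi_Q\sum_R\Psi_R$, where $R$ runs over the parents of $Q$. Then
$$\hat f=P_\varnothing+\sum_Q\sum_R\Psi_R\,\varphi_Q\,(P_Q-P_R).$$
This proves Theorem 1. ∎

**Remark.** For points in $[0,1]^d$, the theorem also holds with $\|f\|_{W^{m,p}}^p$ in place of $\int|\nabla^mf|^p$. One fixes $P_\varnothing=0$ throughout and takes $g=f$ in Lemma 1.

## Appendix B: Proof of Theorem 2

**The graph.** Independent Set is NP-complete for planar graphs of maximum degree three [21]. Such a graph has a planar drawing along the integer grid, of polynomial size and computable in polynomial time [22]. Scale the drawing by $20$ and place a *center* at each of its integer points. On each edge, in the middle of one straight piece of length $20$, replace nine unit gaps by ten gaps of length $0.9$.

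Every edge is now subdivided an even number of times, and subdividing an edge twice raises the independence number by one. So it is NP-hard to decide whether the resulting graph $H$, with $N$ centers, has an independent set of a given size $\kappa\le N$. We may assume that $N$ is large.

Regard the drawing as a subset of $\mathbb R^d$. Adjacent centers are at distance $0.9$ or $1$, and all other pairs are at distance at least $\sqrt2$. The segment between two adjacent centers is at distance at least $0.9$ from every other center. For each center $a$, define
$$g_a(x)=\big(0.36-|x-a|^2\big)_+^{m+1},\qquad\text{and let}\qquad V(x)=\{0\}\cup\{g_a(x):a\text{ a center}\}.$$
Only adjacent bumps overlap, and $H$ has no triangles. Hence $|V(x)|\le3$.

**The data.** Let $B$ be a cube with integer corners and side $N^{O(1)}$ that contains the $2$-neighborhood of the drawing. Put $h=1/(10N^K)$ and $\zeta=h^{K'}$, where the constant integers $K$ and then $K'$ are sufficiently large. The *sites* are the $n_0$ points of $h\mathbb Z^d$ in the interior of $B$. They include the centers. At a site $x$, all elements of $V(x)$ are integer multiples of $h^{2m+2}$.

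Let $\mathbf e$ be the first coordinate vector. At a site $x$ that is not a center, create one sample for each response in $V(x)$, at distinct locations among $x$ and $x\pm\zeta\mathbf e$. At a center $a$, create the response $0$ at $a$ and two *twins* at $a\pm\zeta\mathbf e$, both with response $g_a(a)$. Set all weights to $\infty$, and put
$$q=n-n_0-\kappa.$$
There are $n\le N^C$ samples, for a constant $C$. We take $c=1/C$.

**Completeness.** Let $I$ be an independent set of size $\kappa$, and let $f=\sum_{a\in I}g_a$. Then $f(x)\in V(x)$ everywhere. At each site $x$, retain the samples with response $f(x)$. This retains $n_0+\kappa$ samples.

At a retained sample, $f$ misses the response by $O(\zeta)$. By symmetry, it misses two twins by the same amount. Correct the error at each site with a smooth bump of radius $h/2$ that is constant within distance $\zeta$ of the site. These corrections have total energy $\lesssim n_0\zeta^ph^{d-mp}\le1$. Thus $\mathrm{OPT}(q)\lesssim N$.

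**Soundness.** Suppose that $|\widehat{\mathcal A}|\le q$ and that $f$ interpolates the retained samples, with $\|\nabla^mf\|_{L^p}\le N^2$. Let $I$ be the set of centers at which both twins are retained. We show that $I$ is independent and $|I|\ge\kappa$.

Fix $0<\beta<\min\{1,m-d/p\}$. By the Poincaré and Sobolev inequalities, there is $P\in\mathcal P_{m-1}$ such that $f-P$ has norm $N^{O(1)}$ in both $W^{m,p}(B)$ and $C^\beta(B)$. Call a site *occupied* if it has a retained sample. At least a third of the sites are occupied, so the cubes of side $h$ centered at them cover at least a quarter of $B$. All responses lie in $[0,1]$, so on these cubes
$$|P|\le N^{O(1)}+O(h)\|P\|_{L^\infty(B)}.$$
The Remez inequality bounds the supremum of $|P|$ on a cube by a constant times its supremum on any subset with a quarter of the volume. Absorbing the last term gives $\|P\|_{L^\infty(B)}\le N^{O(1)}$. Consequently,
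$$\|f\|_{W^{m,p}(B)}+\|f\|_{C^\beta(B)}\le N^{C_2},\tag{7}$$
where $C_2$ does not depend on $K$ or $K'$.

For large $K'$, we have $N^{C_2}(2\zeta)^\beta<h^{2m+2}$. By (7), no site retains two different responses. Therefore
$$n_0+\kappa\le\#\{\text{occupied sites}\}+|I|.$$
It follows that $|I|\ge\kappa$ and that at most $N$ sites are unoccupied. Every point of $B$ is thus within $O(Nh)$ of a retained sample. By (7) and the Lipschitz continuity of the bumps, there is a constant $C_3$ with
$$\operatorname{dist}\big(f(x),V(x)\big)\le\xi:=C_3N^{C_2}(Nh)^\beta\qquad(x\in B).\tag{8}$$

Suppose that $a,b\in I$ are adjacent. Let $U$ be the solid cylinder of radius $0.1$ with axis $[a,b]$. Let $s(x)$ be the distance from $x$ to the hyperplane bisecting $[a,b]$. Only $g_a$ and $g_b$ can be nonzero on $U$. There, the function $G=\max\{g_a,g_b\}$ satisfies
$$G\ge0.1^{m+1},\qquad s(x)\lesssim|g_a(x)-g_b(x)|\lesssim s(x).$$

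Take a large constant $C_4$, and consider the connected part of $U$ that is nearer to $a$ and has $s(x)\ge C_4\xi$. On it, $g_a(x)$ is more than $2\xi$ away from the other elements of $V(x)$. The retained twins give $|f(a)-g_a(a)|\le\xi$. By continuity and (8), $|f-g_a|\le\xi$ on this whole part. The same argument applies on the side of $b$. In the remaining slab, $g_a$ and $g_b$ differ by $O(\xi)$ and are bounded away from $0$, so continuity prevents $f$ from jumping to the value $0$. Hence $|f-G|\lesssim\xi$ throughout $U$.

On each side of the bisector, $G$ is a polynomial with bounded coefficients in coordinates centered at $a$. Across the bisector, its axial derivative jumps by an amount $\gtrsim1$. For small $t$, its centered second difference with step $t$ along the axis therefore satisfies $|\Delta_t^2G(x)|\gtrsim t$ on the slab $U_t=\{x\in U:s(x)\le t/2\}$. Take $t$ to be a large constant multiple of $\xi$, so that the same bound holds for $f$. Since $m\ge2$, (7) gives
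$$t^{1+1/p}\lesssim\|\Delta_t^2f\|_{L^p(U_t)}\lesssim t^2\|\nabla^2f\|_{L^p(B)}\lesssim t^2N^{C_2}.$$
Thus $\xi^{1-1/p}\gtrsim N^{-C_2}$, which is false when $K$ is large. So $I$ is independent.

**The reduction.** Run the assumed algorithm on these data, and accept if the resulting set $I$ is independent and has at least $\kappa$ elements. If $H$ has no independent set of size $\kappa$, we reject. If it has one, then $\mathcal E(\widehat{\mathcal A})\le n^c\,\mathrm{OPT}(q)\lesssim N^2$. Since $p>1$ and $N$ is large, the retained samples have an interpolant with $\|\nabla^mf\|_{L^p}\le N^2$, so we accept. This decides an NP-hard problem in polynomial time and proves Theorem 2. ∎
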